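# Existence of pointwise compact approximations: a dichotomy for pairs of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions that use approximations as generalized derivatives assume these approximations to be asymptotically pointwise compact. We determine when this assumption can be met in a nontrivial way. Let $X$ be separable and reflexive and let $Y$ be separable, both infinite dimensional. We prove that exactly one of two cases occurs. In the first, a multifunction from $X$ to $Y$ has a bounded, pointwise compact strong approximation if and only if its difference quotients satisfy an inequality for the measure of noncompactness. All locally Lipschitz, directionally differentiable mappings satisfy this inequality. In the second, for a generic Lipschitz positively homogeneous mapping, every asymptotically pointwise compact approximation at the origin makes the Fritz John condition vacuous. We characterize the first case by a geometric condition on the pair $(X,Y)$. For $1<p,q<\infty$ it holds for $(\ell_p,\ell_q)$ exactly when $p\le q$, and for $(L^p,L^q)$ exactly when $p\le2\le q$. We also settle the classical pairs involving $c_0$, $\ell_1$, $L^1$ and $C[0,1]$. The first case never occurs when $X$ is nonseparable and $Y$ is infinite dimensional.

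**Keywords:** Approximations, asymptotic pointwise compactness, measure of noncompactness, multivalued vector optimization, weakly convergent trees

**Mathematics Subject Classification:** 49J52, 49J53, 90C29, 46B20, 47H08

## 1. Introduction

An approximation replaces the derivative of a mapping by a set of linear operators. The notion comes from [1, 6] and is related to the prederivatives of [5]. Khanh and Tuan [8, 9] based optimality conditions for nonsmooth vector problems on it. Khanh and Tung [10] developed calculus rules and optimality conditions for multifunctions between normed spaces.

These optimality conditions need no continuity. They need instead asymptotically pointwise compact approximations, which is assumption (CA) of [10]. The assumption is automatic in finite dimensions. It is also easily met for Fréchet differentiable mappings, and for calm mappings from a separable space into $\mathbb R^m$. When both spaces are infinite dimensional, we know of no earlier result that describes the mappings to which the theory applies.

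Our aim is to give such a description. The answer depends on the geometry of the two spaces. Between separable Hilbert spaces, or from $L^p$ to $L^q$ with $1<p\le2\le q<\infty$, a simple necessary condition for the existence of a bounded pointwise compact strong approximation is also sufficient. From $L^p$ to itself with $1<p<\infty$ and $p\ne2$, or from $L^2$ to $C[0,1]$, the first-order theory gives no information at the origin for most Lipschitz positively homogeneous mappings. Theorem 5.1 gives the exact dividing line for reflexive $X$ and separable $Y$. Theorem 5.2 locates it among the classical spaces, including nonreflexive ones.

Several ideas are borrowed from linear Banach space theory.

- Our trees are of the kind used in [12], and the index $\sigma(X,Y)$ below is a two-space analogue of the summable Szlenk index [4].
- The operators built in Section 4 are triangular. Their model is Lance's interpolation theorem for nest algebras [11].
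- Lemma 4.2 adapts an argument familiar from the theory of M-ideals of compact operators [7].
- Lemma 3.2 uses the proof of Zabreiko's lemma [14].

The rest of this section fixes notation. Section 2 introduces the necessary condition on a multifunction and the two classes of pairs of spaces. Sections 3 and 4 give necessary and sufficient conditions, respectively, on the pair. Section 5 combines them.

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. We write $L^p$ for $L^p[0,1]$. The operator $h\mapsto x^*(h)y$ is denoted by $x^*\otimes y$. For $A\subseteq L(X,Y)$ put $Au=\{Pu:P\in A\}$ and $\|A\|=\sup_{P\in A}\|P\|$. The Hausdorff measure of noncompactness $\chi(S)$ is the infimum of those $r$ for which finitely many balls of radius $r$ cover $S$. It is $+\infty$ if $S$ is unbounded.

**Definition 1.1.** (See [10].) Let $F:X\to2^Y$ and $(x_0,y_0)\in\operatorname{gr}F$. A set $A\subseteq L(X,Y)$ is a *strong approximation* of $F$ at $(x_0,y_0)$ if
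$$F(x)-y_0\subseteq A(x-x_0)+o(\|x-x_0\|)B_Y$$
for $x\ne x_0$ near $x_0$. It is an *approximation* if the two sides merely intersect for all such $x\in\operatorname{dom}F$.

Thus an approximation is a strong approximation of a selection, so it suffices to study strong approximations. For single-valued mappings the two notions agree. In proofs we take $(x_0,y_0)=(0,0)$.

**Definition 1.2.** (i) A set $A\subseteq L(X,Y)$ is *p-compact* if it is norm bounded and every sequence in $A$ has a pointwise convergent subsequence.

(ii) (See [10].) The set $A$ is *asymptotically p-compact* if its bounded subsets are p-compact and, whenever $P_n\in A$ and $\|P_n\|\to\infty$, a subsequence of $P_n/\|P_n\|$ converges pointwise to a nonzero operator.

We denote by $\text{p-cl}A$ the set of pointwise limits of sequences in $A$. The *recession operators* of $A$ are the pointwise limits of sequences $t_nP_n$ with $P_n\in A$ and $t_n\to0^+$.

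**Remark 1.3.** If $A$ is p-compact, each $Ah$ is relatively compact and $(\text{p-cl}A)h=\operatorname{cl}(Ah)$. If $X$ is separable, a diagonal argument gives a converse: a bounded set $A$ is p-compact as soon as $Ah$ is relatively compact for all $h$ in a dense set. In that case $\text{p-cl}A$ is p-compact too.

## 2. Approximations and measures of noncompactness

For $\tau>0$ consider the set of difference quotients
$$\Gamma_\tau=\Big\{\frac{(x-x_0,\,y-y_0)}{\|x-x_0\|}:\ y\in F(x),\ 0<\|x-x_0\|<\tau\Big\}.$$

**Definition 2.1.** $F$ is *$\chi$-calm* at $(x_0,y_0)$ if there is $\kappa\ge0$ with the following property. For every $\varepsilon>0$ there is $\tau>0$ such that
$$\chi(\operatorname{pr}_Y\Gamma)\le\kappa\,\chi(\operatorname{pr}_X\Gamma)+\varepsilon\qquad\text{for all }\Gamma\subseteq\Gamma_\tau.\tag{2.1}$$

This is a quantitative form of the directional compactness of Penot [13].

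**Proposition 2.2.** *$F$ is $\chi$-calm at $(x_0,y_0)$ in each of the following cases.*

(i) *$F$ has a p-compact strong approximation there.*

(ii) *$F=f$ is single-valued, Lipschitz near $x_0$, and has one-sided directional derivatives at $x_0$ in all directions.*

*Proof.* Let $\Gamma\subseteq\Gamma_\tau$ and $\operatorname{pr}_X\Gamma\subseteq H+rB_X$ with $H$ finite. We may assume that $r\le2$ and $H\subseteq3B_X$.

(i) If $\tau$ is small in terms of $\varepsilon$, then $\operatorname{pr}_Y\Gamma\subseteq AH+(\|A\|r+\varepsilon)B_Y$. The set $AH$ is relatively compact.

(ii) Let $f$ be $\kappa$-Lipschitz on $3\tau B_X$. The set $K=\{f(th)/t:h\in H,\ 0<t\le\tau\}$ is relatively compact, and $\operatorname{pr}_Y\Gamma\subseteq K+\kappa rB_Y$. □

When a p-compact strong approximation exists, it can be made nearly optimal in any given direction. Let $DF$ be the contingent derivative at $(x_0,y_0)$. Thus $v\in DF(u)$ if $y_0+t_nv_n\in F(x_0+t_nu_n)$ for some $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$. For $\|u\|=1$ put
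$$\Delta(u)=DF(u)\cup(-DF(-u)).$$
This closed set lies in $\operatorname{cl}(Au)$ for every p-compact strong approximation $A$; compare [10, Proposition 2.5]. The next result is a converse.

**Proposition 2.3.** *Let $X$ be separable and let $F$ have a p-compact strong approximation at $(x_0,y_0)$. Let $\|u\|=1$, and let $V\supseteq\Delta(u)$ be open and nonempty. Then $F$ has a p-compact strong approximation $A$ with $(\text{p-cl}A)u\subseteq V$.*

*Proof.* Choose $P_{x,y}$ in the given approximation with $y-P_{x,y}x=o(\|x\|)$, uniformly in $y\in F(x)$. Since $\Delta(u)$ is compact, it has a nonempty closed neighborhood $V'\subseteq V$. Fix $w\in V'$.

There is $\delta>0$ such that $P_{x,y}u\in V'$ whenever $0<\|x\|<\delta$ and $\operatorname{dist}(u,\mathbb Rx)<\delta$. Otherwise we find $x_n\to0$ with $x_n/\|x_n\|\to\pm u$, such that $P_{x_n,y_n}\to P$ pointwise and $P_{x_n,y_n}u\notin V'$. Then $y_n/\|x_n\|\to\pm Pu$, so $Pu\in\Delta(u)$, a contradiction.

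For the other $x$ with $0<\|x\|<\delta$, take $x^*$ with $x^*(x)=0$, $x^*(u)=1$ and $\|x^*\|\le1/\delta$. Replace $P_{x,y}$ by $P_{x,y}+x^*\otimes(w-P_{x,y}u)$. The resulting family is p-compact by Remark 1.3 and has the required properties. □

Unbounded approximations raise a different difficulty.

**Definition 2.4.** A set $A\subseteq L(X,Y)$ is *void* if every $u\in X$ lies in the kernel of some nonzero recession operator of $A$.

The Fritz John condition of [10, Theorem 3.4] allows a nonzero recession operator to be chosen for each direction. If the approximation of the objective is void, the condition therefore holds with zero constraint multiplier, whether or not the point is efficient. The hypotheses on recession operators in [10, Propositions 2.5, 4.1 and 4.2] fail as well. In separable spaces, (CA) can always be met in this useless way.

**Example 2.5.** Let $X$ and $Y$ be separable, with $\dim X\ge2$, and let $e\in Y$ be a unit vector. Enumerate as $P_1,P_2,\dots$ the operators $x_i^*\otimes y_j$, where $(x_i^*)$ separates the points of $X$ and $(y_j)$ is dense in $Y$. Let $S$ be the unit sphere of a two-dimensional subspace of $X^*$, and put
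$$A=\{P_k+k(1+\|P_k\|)\,x^*\otimes e:\ k\ge1,\ x^*\in S\}.$$
A bounded sequence in $A$ involves finitely many $k$. If the norms tend to infinity, the normalized sequence clusters in norm at some $x^*\otimes e$. Hence $A$ is asymptotically p-compact.

Every $u$ is annihilated by some $x^*\in S$. So $A$ is void, and $Au$ is dense in $Y$ for $u\ne0$. Thus $A$ is a strong approximation of every multifunction.

Let $\mathcal H$ be the Banach space of Lipschitz positively homogeneous mappings $X\to Y$, normed by the Lipschitz constant. If $A$ is an approximation of $f\in\mathcal H$ at $0$, homogeneity gives
$$f(u)\in\operatorname{cl}(Au)\qquad(u\ne0).\tag{2.2}$$

**Definition 2.6.** (i) The pair $(X,Y)$ is *regular* if every multifunction $X\to2^Y$ has a p-compact strong approximation at every point where it is $\chi$-calm.

(ii) The pair is *singular* if, for all $f$ in a residual subset of $\mathcal H$, every asymptotically p-compact approximation of $f$ at $0$ is void.

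A bounded set is not void. So, by Proposition 2.2(ii), no pair is both regular and singular.

## 3. Necessary conditions for regularity

**Definition 3.1.** A *convergent tree* is a family $(x_s,\eta_s)\in B_X\times B_{Y^*}$ indexed by the nodes of a rooted tree with no infinite branch. Each node $s$ is either a leaf or has a sequence of children $s_1,s_2,\dots$ such that
$$x_{s_n}\to x_s\ \text{weakly},\qquad\eta_{s_n}\to\eta_s\ \text{weak}^*.$$
The *cost* of the edge from $s$ to a child $s'$ is $\|x_{s'}-x_s\|\,\|\eta_{s'}-\eta_s\|$. The *value* of the tree is the infimum of the total costs of the paths from the root to a leaf. We denote by $\sigma(X,Y)$ the supremum of the values of all convergent trees.

We first extract a uniform bound from the failure of singularity.

**Lemma 3.2.** *Let $X$ be separable and suppose that $(X,Y)$ is not singular. Then there are an open ball $U\subseteq X\setminus\{0\}$ and a constant $c_0$ with the following property. Every $f\in\mathcal H$ admits a p-compact set $A$ such that $\|A\|\le c_0\|f\|$ and $f(u)\in Au$ for all $u\in U$.*

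*Proof.* For an open ball $U\subseteq X\setminus\{0\}$, let $\nu_U(f)\in[0,+\infty]$ be the infimum of $\|A\|$ over the p-compact sets $A$ with $f(u)\in Au$ on $U$.

Suppose that $f$ has an asymptotically p-compact approximation $A$ which is not void. Choose $v$ outside the kernels of all its nonzero recession operators. Then there are $N$ and a neighborhood $U'$ of $v$ such that
$$P\in A,\quad u\in U',\quad\|Pu-f(u)\|\le1\quad\Longrightarrow\quad\|P\|\le N.$$
Indeed, otherwise there are $u_n\to v$ and $P_n\in A$ with $\|P_n\|\to\infty$ and $P_nu_n$ bounded. A subsequence of $P_n/\|P_n\|$ then tends to a nonzero recession operator vanishing at $v$.

By (2.2) and Remark 1.3, $\nu_U(f)\le N$ for all balls $U\subseteq U'\setminus\{0\}$. Such mappings $f$ form a nonmeager set, and $U$ can be taken from a countable base. Hence there is one $U$ for which $D=\{f:\nu_U(f)\le1\}$ is somewhere dense.

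The function $\nu_U$ is absolutely homogeneous. It is also countably subadditive, because by Remark 1.3 the sum $\sum A_n$ of p-compact sets with $\sum\|A_n\|<\infty$ is p-compact. So $D$ is convex and symmetric, and $\operatorname{cl}D\supseteq rB_{\mathcal H}$ for some $r>0$. By successive approximation, every $f\in rB_{\mathcal H}$ has the form $\sum_{n\ge0}2^{-n}f_n$ with $f_n\in D$. Thus $\nu_U(f)\le2$, and we may take $c_0=3/r$. □

We will use the following way of producing elements of $\mathcal H$. Let $X=\mathbb Rv_0\oplus X_0$, where $X_0$ is a closed hyperplane, and let $\rho>0$. Let $g:X_0\to Y$ be $L$-Lipschitz and vanish outside the unit ball, so that $\|g(z)\|\le L$. Put
$$\hat g(tv_0+z)=\rho t\,g\Big(\frac z{\rho t}\Big)\quad(t>0),\qquad\hat g(tv_0+z)=0\quad(t\le0).\tag{3.1}$$
This mapping is $L$-Lipschitz in $z$ and $2\rho L$-Lipschitz in $t$. Hence $\hat g\in\mathcal H$ and $\|\hat g\|\le c_1L$, where $c_1$ depends only on $v_0$, $X_0$ and $\rho$.

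**Lemma 3.3.** (Operators with a Large Diagonal). *Under the assumptions of Lemma 3.2, there are a constant $c$ and a weak neighborhood $O$ of $0$ in $X$ with the following property.*

*Let $e_m\in O$ and $\zeta_m\in Y^*$ be unit vectors indexed by a countable set $M$, with $\|e_m-e_{m'}\|\ge1/2$ for $m\ne m'$. Then there are a nonempty p-compact set $A$ with $\|A\|\le c$, and compact sets $K_\lambda\subseteq Y$ indexed by the finite lists $\lambda$ of elements of $M$, such that the following holds. If a list $(m_1,\dots,m_k)$ satisfies*
$$|\zeta_{m_i}|\le1\ \text{ on }K_{(m_1,\dots,m_{i-1})}\qquad(1\le i\le k),\tag{3.2}$$
*then some $P\in A$ satisfies $\langle\zeta_{m_i},Pe_{m_i}\rangle\ge1/2$ for $1\le i\le k$.*

*Proof.* Choose $v_0$ and $\rho>0$ with $v_0+\rho B_X\subseteq U$, and a closed hyperplane $X_0$ not containing $v_0$. Let $Q$ be the projection onto $X_0$ along $v_0$. Put
$$O=\{x:\|Qx-x\|<1/8\},\qquad c_2=16c_0c_1,\qquad a=\min\Big\{\frac1{32},\frac1{12+16c_2}\Big\}.$$
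The vectors $e_m'=Qe_m$ have norms in $[7/8,9/8]$ and mutual distances at least $1/4$. Choose $y_m\in B_Y$ with $\langle\zeta_m,y_m\rangle\ge3/4$. For a list $\lambda=(m_1,\dots,m_k)$, of length $|\lambda|=k$, put
$$u_\lambda=\sum_{i\le k}a^ie'_{m_i},\qquad w_\lambda=\sum_{i\le k}a^iy_{m_i}.$$

For $k\ge1$, call the open ball of radius $a^k/8$ about $u_\lambda$ in $X_0$ the outer ball of $\lambda$. Call the closed ball of radius $a^k/16$ its inner ball. Distinct one-term extensions of a list have disjoint outer balls. For nonempty $\lambda$, these lie in the inner ball of $\lambda$ and do not contain $u_\lambda$.

Let $\beta$ equal $1$ on $[0,1/16]$, vanish on $[1/8,\infty)$, and be affine in between. Define
$$g(z)=\sum_{k\ge1}\ \sum_{\lambda=(m_1,\dots,m_k)}a^k\,\beta\big(a^{-k}\|z-u_\lambda\|\big)\,y_{m_k}\qquad(z\in X_0).$$
At each point at most one term of each length is nonzero, so the series converges. Moreover $g(u_\lambda)=w_\lambda$, and $g$ vanishes outside the unit ball.

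Each term is $16$-Lipschitz. Along a segment, its derivative vanishes almost everywhere outside the open shell between its two balls. These shells are pairwise disjoint. Hence all finite partial sums, and $g$ itself, are $16$-Lipschitz.

Lemma 3.2 applied to $\hat g$ gives a p-compact set $A_0$ with $\|A_0\|\le c_2$ such that $w_\lambda\in A_0(v_0/\rho+u_\lambda)$ for all $\lambda$. Put
$$K_\lambda=a^{-|\lambda|-2}\operatorname{cl}\big(A_0(v_0/\rho+u_\lambda)-w_\lambda\big).$$

Let $\mu=(m_1,\dots,m_k)$ satisfy (3.2), and choose $P_0\in A_0$ with $w_\mu=P_0(v_0/\rho+u_\mu)$. For $\lambda=(m_1,\dots,m_{i-1})$ we get
$$\sum_{l=i}^ka^l(y_{m_l}-P_0e'_{m_l})=P_0(v_0/\rho+u_\lambda)-w_\lambda\in a^{i+1}K_\lambda.$$
Apply $\zeta_{m_i}$ and divide by $a^i$. This gives
$$|\langle\zeta_{m_i},y_{m_i}-P_0e'_{m_i}\rangle|\le a+2a(1+2c_2)\le1/4.$$
So the assertion holds with $A=A_0Q$, $P=P_0Q$ and $c=c_2\|Q\|$. □

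Lemma 3.3 controls only diagonal entries. To dispose of the other entries, we apply it to all the edges of a wide finite subtree at once, and choose a path afterwards.

**Theorem 3.4.** (Singular Pairs). *If $X$ is separable and $\sigma(X,Y)=+\infty$, then $(X,Y)$ is singular.*

*Proof.* Suppose that the pair is not singular, and take $c$ and $O$ from Lemma 3.3. We show that every convergent tree has value at most $8c+4$.

Write $\varepsilon_s=2^{-|s|-1}$, where $|s|$ is the depth of $s$. For a child $s'$ of $s$, write $dx_{s'}=x_{s'}-x_s$ and $d\eta_{s'}=\eta_{s'}-\eta_s$.

*Step 1: thinning.* Passing to subsequences of children does not decrease the value. We may therefore assume that each node $s$ other than a leaf is of one of two types. It is *idle* if all edges to its children cost at most $\varepsilon_s$. It is *active* if the norms $\|dx_{s'}\|$ and $\|d\eta_{s'}\|$ are bounded away from zero over its children. If both hold, we regard the node as idle.

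For the children of an active node put
$$e_{s'}=dx_{s'}/\|dx_{s'}\|,\qquad\zeta_{s'}=d\eta_{s'}/\|d\eta_{s'}\|.$$
These form a weakly null and a weak* null sequence, respectively.

If $e_n\to0$ weakly and $\|e\|=1$, then $\liminf\|e_n-e\|\ge1$. So we can run through the countably many active nodes, visiting each infinitely often, and retain at each visit a later child whose vector lies in $O$ and is at distance at least $1/2$ from those retained before. Delete the other children of active nodes, together with their descendants. Lemma 3.3 now applies to all the remaining pairs $(e_{s'},\zeta_{s'})$. It gives $A$ and the sets $K_\lambda$.

*Step 2: a finite subtree.* Select the root and start with the empty list $\lambda$. We treat the selected nodes that are not leaves in the order of their selection. To treat $s$, select children $s'$ of $s$ one at a time, with increasing indices, subject to two rules:

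(a) $|d\eta_{s'}|\le\varepsilon_s$ on $Ax_s$;

(b) if $s$ is active, then $|\zeta_{s'}|\le1$ on $K_\lambda$ for the current list $\lambda$, and $s'$ is then appended to the list.

All sufficiently late children obey these rules, because bounded weak* null sequences converge uniformly on compact sets.

Stop treating $s$ when the convex hull of the vectors $dx_{s'}$ of its selected children contains a vector of norm at most $\varepsilon_s$. By Mazur's theorem this happens after finitely many selections. The selected subtree is finitely branching and has no infinite branch, so it is finite. The final list satisfies (3.2). Let $P\in A$ be the operator that Lemma 3.3 provides for it.

*Step 3: a path.* Put $\psi(s)=\langle\eta_s,Px_s\rangle$, so that $|\psi|\le c$. For a selected child $s'$ of $s$,
$$\psi(s')-\psi(s)=\langle\eta_s,P\,dx_{s'}\rangle+\langle d\eta_{s'},Px_s\rangle+\langle d\eta_{s'},P\,dx_{s'}\rangle.$$
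By the stopping rule, the first term is at least $-c\varepsilon_s$ for some selected child. The second term is at least $-\varepsilon_s$ by (a). The third is at least half the cost of the edge if $s$ is active, and at least $-c\varepsilon_s$ if $s$ is idle. In both cases some selected child satisfies
$$\psi(s')-\psi(s)\ge\tfrac12\|dx_{s'}\|\,\|d\eta_{s'}\|-(2c+2)\varepsilon_s.$$
Follow such children from the root to a leaf and add these inequalities. The total cost of this path is at most $2(2c+2c+2)=8c+4$. □

Separability of $X$ is itself necessary for regularity. The proof uses a classical coloring of the pairs of countable ordinals.

**Theorem 3.5.** (Nonseparable Domains). *If $X$ is nonseparable and $Y$ is infinite dimensional, some $f\in\mathcal H$ has no p-compact approximation at $0$.*

*Proof.* By the Josefson–Nissenzweig theorem [3, Chapter XII], the dual of an infinite dimensional Banach space contains a weak* null sequence of unit vectors. Take such a sequence $\zeta_n\in Y^*$, and $y_n\in B_Y$ with $\langle\zeta_n,y_n\rangle\ge3/4$.

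Write $X=\mathbb Rv_0\oplus X_0$. By Riesz's lemma and transfinite induction, $X_0$ contains unit vectors $x_\alpha$, $\alpha<\omega_1$, with mutual distances at least $1/2$. The points
$$z_{\alpha\beta}=\tfrac12x_\beta+\tfrac1{16}x_\alpha\qquad(\alpha<\beta<\omega_1)$$
have mutual distances at least $1/32$.

For each $\beta$ fix an injection $n_\beta:\{\alpha:\alpha<\beta\}\to\mathbb N$. Disjoint radial bumps of radius $1/64$ give a Lipschitz mapping $g$, vanishing outside the unit ball, with $g(z_{\alpha\beta})=y_{n_\beta(\alpha)}$. Let $f=\hat g$, with $\rho=1$ in (3.1).

Suppose that $A$ is a p-compact approximation of $f$. For each $\alpha$ there is $N(\alpha)$ such that $|\zeta_n|\le1/4$ on $Av_0\cup Ax_\alpha$ for $n\ge N(\alpha)$. Uncountably many ordinals share one value $N$. Among them choose $\beta$ with infinitely many predecessors in this set, and then such a predecessor $\alpha$ with $n:=n_\beta(\alpha)\ge N$. By (2.2), $y_n\in\operatorname{cl}A(v_0+z_{\alpha\beta})$. Applying $\zeta_n$ gives $\frac34\le\frac14(1+\frac12+\frac1{16})$, which is false. □

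## 4. Sufficient conditions for regularity

Let $Z$ be a Banach space. Give $\mathcal K=B_{Z^*}\times B_{Y^*}$ the product of the weak* topologies, so that $\mathcal K$ is compact.

**Definition 4.1.** A *potential* on $\mathcal K$ is a bounded function $\Phi:\mathcal K\to\mathbb R$ such that, at every $(x,\eta)\in\mathcal K$,
$$\limsup_{(x',\eta')\to(x,\eta)}\big[\Phi(x',\eta')+\|x'-x\|\,\|\eta'-\eta\|\big]\le\Phi(x,\eta).\tag{4.1}$$

For Hilbert spaces, $-\frac12(\|x\|^2+\|\eta\|^2)$ is a potential.

After subtracting a constant, we may assume that a given potential satisfies $-b\le\Phi<0$ for some $b$. Call a continuous function $G:\mathcal K\to[0,\infty)$ *admissible* if $G+\Phi<0$ on $\mathcal K$. The zero function is admissible, and admissible functions are bounded by $b$.

For $z\in Z$ and $w\in Y$ put
$$[z,w](x,\eta)=|\langle x,z\rangle\langle\eta,w\rangle|.$$
For $E\subseteq Z^*$, let $E_\perp\subseteq Z$ be its annihilator.

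**Lemma 4.2.** *If $G$ is admissible, there are a finite dimensional subspace $E\subseteq Z^*$ and a weak neighborhood $V$ of $0$ in $Y$ such that $G+[z,w]$ is admissible for all $z\in B_Z\cap E_\perp$ and $w\in B_Y\cap V$.*

*Proof.* Suppose not. For each pair $\nu=(E,V)$ choose $z_\nu\in B_Z\cap E_\perp$, $w_\nu\in B_Y\cap V$ and a point $(x_\nu,\eta_\nu)$ at which $G+[z_\nu,w_\nu]+\Phi\ge0$. Direct the pairs by increasing $E$ and decreasing $V$, and pass to a subnet with $(x_\nu,\eta_\nu)\to(x,\eta)$. Since $\langle x,z_\nu\rangle\to0$ and $\langle\eta,w_\nu\rangle\to0$,
$$[z_\nu,w_\nu](x_\nu,\eta_\nu)\le\|x_\nu-x\|\,\|\eta_\nu-\eta\|+o(1).$$
Now (4.1) gives $(G+\Phi)(x,\eta)\ge0$, a contradiction. □

**Theorem 4.3.** (Existence of p-Compact Strong Approximations). *Let $X$ be a separable closed subspace of $Z^*$. If $B_{Z^*}\times B_{Y^*}$ carries a potential, then $(X,Y)$ is regular.*

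*Proof.* Let $F$ be $\chi$-calm at $(0,0)$ with constant $\kappa$. Choose $\tau_0>\tau_1>\dots\to0$ such that (2.1) holds for $\varepsilon=2^{-i}$ and $\tau=\tau_i$. Put $\kappa_1=6\kappa+3$.

*Step 1: finite data.* For a finite dimensional subspace $E\subseteq Z^*$ and $i\ge0$ put
$$W(E,i)=\{v:\ (u,v)\in\Gamma_{\tau_i}\text{ for some }u\text{ with }\operatorname{dist}(u,E)\le2^{-i}\}.$$
The unit vectors $u$ occurring here are covered by finitely many sets of diameter at most $3\cdot2^{-i}$. By (2.1), $W(E,i)$ is covered by finitely many sets of diameter at most $\kappa_12^{-i}$.

We construct the following objects by induction on $j\ge0$:

- increasing finite dimensional subspaces $E_j\subseteq Z^*$, where $E_j$ contains the first $j$ terms of a fixed dense sequence in $X$;
- decreasing absolutely convex weak neighborhoods $V_j$ of $0$ in $Y$;
- increasing finite sets $N_j\subseteq Y$ and $\Lambda_j\subseteq B_Z$, each containing $0$.

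Let $\mathcal G_j$ be the finite set of all sums of at most $j+1$ functions $[z,w]$, where $z\in\Lambda_j$ and $w\in2^i(2\kappa_1)^{-1}(N_j-N_j)$ for some $0\le i\le j$. Put $\mathcal G_{-1}=\{0\}$. We require three properties.

(a) The pair $(E_j,V_j)$ satisfies the conclusion of Lemma 4.2 for every admissible $G\in\mathcal G_{j-1}$.

(b) If $i\le j$ and $v\in W(E_j,i)$, then $2^i\kappa_1^{-1}(v-v')\in B_Y\cap V_j$ for some $v'\in N_j$.

(c) If $m\le j$ and $e\in E_j$, then $\langle e,z\rangle\ge\frac12\operatorname{dist}(e,E_m)$ for some $z\in\Lambda_j\cap(E_m)_\perp$.

Property (a) can be arranged because $\mathcal G_{j-1}$ is finite. For (b), bounded sets are weakly totally bounded. So we may refine the above cover of $W(E_j,i)$ into finitely many weakly small sets, and pick a point in each. For (c), use the formula
$$\operatorname{dist}(e,E_m)=\sup\{\langle e,z\rangle:z\in B_Z\cap(E_m)_\perp\}\qquad(e\in Z^*)\tag{4.2}$$
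and the compactness of the unit sphere of $E_j/E_m$.

*Step 2: splitting a difference quotient.* Let $y\in F(x)$ with $\tau_{l+1}\le\|x\|<\tau_l$, and put $(u,v)=(x,y)/\|x\|$. The numbers $d_j=\operatorname{dist}(u,E_j)\le1$ decrease to $0$.

Let $i(j)$ be the largest integer $i\le\min\{j,l\}$ with $d_j\le2^{-i}$. This function is nondecreasing. Denote its values by $0=i_0<\dots<i_n=l$, and the indices at which they are first attained by $0=j_0<\dots<j_n$.

Since $v\in W(E_{j_k},i_k)$, property (b) gives $v_k\in N_{j_k}$ with
$$2^{i_k}\kappa_1^{-1}(v-v_k)\in B_Y\cap V_{j_k}.$$
In particular $\|v-v_n\|\le\kappa_12^{-l}$. For $k<n$ put
$$w_k=v_{k+1}-v_k,\qquad\bar w_k=\frac{2^{i_k}w_k}{2\kappa_1}\in B_Y\cap V_{j_k},\qquad m_k=j_{k+1}-1.$$
We have $i(m_k)=i_k<l$. Call $k$ *short* if $m_k=i_k$, and *long* otherwise.

If $k$ is short, then $w_k\in N_{i_k+1}-N_{i_k+1}$. Therefore $w:=v_0+\sum_{k\text{ short}}w_k$ belongs to
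$$K=N_0+\sum_{i\ge0}\big((N_{i+1}-N_{i+1})\cap2\kappa_12^{-i}B_Y\big).$$
This set is compact and does not depend on $(x,y)$.

If $k$ is long, the definition of $i(m_k)$ gives $d_{m_k}>2^{-i_k-1}$. By (4.2) there is
$$z_k\in B_Z\cap(E_{m_k})_\perp\quad\text{with}\quad\langle u,z_k\rangle\ge2^{-i_k-3}.\tag{4.3}$$
When $k\le n-4$, we choose $z_k$ in $\Lambda_{j_{k+4}}$. To see that this is possible, take $e\in E_{j_{k+4}}$ with $\|u-e\|\le2^{-i_k-4}$. Then $\operatorname{dist}(e,E_{m_k})\ge7\cdot2^{-i_k-4}$, and the element $z$ given by (c) satisfies $\langle u,z\rangle\ge\frac52\,2^{-i_k-4}$.

Take $u^*\in B_{X^*}$ with $u^*(u)=1$, and define
$$P_{x,y}h=u^*(h)\,w+\sum_{k\text{ long}}\frac{\langle h,z_k\rangle}{\langle u,z_k\rangle}\,w_k\qquad(h\in X).$$
Then $P_{x,y}u=v_n$, so $\|y-P_{x,y}x\|\le\kappa_12^{-l}\|x\|$. Since $l\to\infty$ as $x\to0$, the set $A$ of all operators $P_{x,y}$ is a strong approximation.

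*Step 3: boundedness.* For $h\in B_X$ and $\eta\in B_{Y^*}$, (4.3) gives
$$|\langle\eta,P_{x,y}h\rangle|\le\|w\|+16\kappa_1\sum_{k\text{ long}}[z_k,\bar w_k](h,\eta).$$
Consider the long indices $k\le n-4$ in one residue class modulo $5$. We claim that the successive partial sums of their functions $[z_k,\bar w_k]$ are admissible.

The sum preceding the index $k$ has at most $k\le j_k$ terms. A term with index $k'\le k-5$ uses only the data of stage $j_{k'+4}\le j_k-1$. Hence this sum belongs to $\mathcal G_{j_k-1}$. Moreover $z_k\in B_Z\cap(E_{j_k})_\perp$ and $\bar w_k\in B_Y\cap V_{j_k}$. The claim follows from (a) by induction.

Each of the five classes therefore contributes at most $b$. At most three long indices remain, and each contributes at most $1$. Consequently
$$\|A\|\le\max_{w'\in K}\|w'\|+16\kappa_1(5b+3).$$

*Step 4: pointwise compactness.* Fix $h\in X\cap E_j$. If $\langle h,z_k\rangle\ne0$, then $m_k<j$, and so $w_k\in\operatorname{span}N_j$. Hence $Ah$ lies in the sum of $[-\|h\|,\|h\|]\,K$ and a bounded subset of $\operatorname{span}N_j$. It is therefore relatively compact. Such vectors $h$ are dense in $X$, and Remark 1.3 shows that $A$ is p-compact. □

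**Remark 4.4.** Theorem 4.3 also produces second-order approximations in the sense of [10, Definition 2.2]. Under its hypotheses, let $T\in L(X,Y)$ and suppose that the multifunction
$$x\mapsto\frac{F(x)-Tx}{\|x\|},$$
given the value $\{0\}$ at $0$, is $\chi$-calm at $(0,0)$. Let $A$ be a p-compact strong approximation of it. Let $B$ consist of the bilinear mappings $(h,h')\mapsto x^*(h)Ph'$ with $x^*\in B_{X^*}$ and $P\in A$.

Choosing $x^*$ with $x^*(x)=\|x\|$ shows that $(\{T\},B)$ is a second-order strong approximation of $F$. The set $B$ is p-compact because $B_{X^*}$ is weak* sequentially compact.

## 5. Characterization of regular pairs

**Theorem 5.1.** (Dichotomy). *Let $X$ be reflexive and $Y$ separable, both infinite dimensional. The following statements are equivalent.*

(i) *$(X,Y)$ is regular.*

(ii) *Every mapping $X\to Y$ which is Lipschitz near a point and directionally differentiable at it has a p-compact approximation there.*

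(iii) *$X$ is separable and $\sigma(X,Y)<+\infty$.*

(iv) *$X$ is separable and $B_X\times B_{Y^*}$ carries a potential.*

*If $X$ is separable and these statements fail, then $(X,Y)$ is singular.*

*Proof.* Proposition 2.2 gives (i)⇒(ii). If (ii) holds, every $f\in\mathcal H$ has a p-compact approximation at $0$, so Theorems 3.5 and 3.4 give (iii). Theorem 4.3 with $Z=X^*$ gives (iv)⇒(i). The last assertion is Theorem 3.4.

It remains to prove (iii)⇒(iv). Let $\Phi(x,\eta)$ be the supremum of the values of the convergent trees with root $(x,\eta)$. Then $0\le\Phi\le\sigma(X,Y)$.

The space $B_X\times B_{Y^*}$ is metrizable, so it suffices to verify (4.1) along a sequence $(x_n,\eta_n)\to(x,\eta)$. Let $r$ be less than the corresponding upper limit. Along a subsequence, there are convergent trees with roots $(x_n,\eta_n)$ and values greater than $r-\|x_n-x\|\|\eta_n-\eta\|$. Attach them to a new root $(x,\eta)$. The resulting tree has no infinite branch and has value at least $r$. Hence $\Phi(x,\eta)\ge r$. □

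For the classical spaces the criterion reduces to a comparison of two exponents. In the following table $1<p<\infty$.

| Space | $\ell_1$ | $\ell_p$ | $c_0$ | $L^1$ | $L^p$ | $C[0,1]$ |
|---|---|---|---|---|---|---|
| $\alpha$ (as a domain) | $1$ | $p$ | $\infty$ | $\infty$ | $\max\{p,2\}$ | $\infty$ |
| $\beta$ (as a range) | $1$ | $p$ | $\infty$ | $1$ | $\min\{p,2\}$ | $1$ |

**Theorem 5.2.** (Classical Spaces). *Let $X$ and $Y$ be spaces from the table. The pair $(X,Y)$ is regular if $\alpha(X)\le\beta(Y)$, and singular otherwise. Moreover, $(\ell_1,Y)$ is regular for every Banach space $Y$, and $(X,c_0)$ is regular for every separable Banach space $X$.*

*Proof.* Along bounded nets with $x'\to x$ weak* in $\ell_1=c_0^*$, we have
$$\|x'\|=\|x\|+\|x'-x\|+o(1).$$
For $X=\ell_1$ we can therefore apply Theorem 4.3 with $Z=c_0$ and $\Phi=-2\|x\|$. For $Y=c_0$ we apply it with $Z=X^*$ and $\Phi=-2\|\eta\|$.

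Write $\alpha=\alpha(X)$ and $\beta=\beta(Y)$, and let $\beta'$ be the exponent conjugate to $\beta$.

The remaining cases with $\alpha\le\beta$ have $1<\alpha\le\beta<\infty$, and both spaces are reflexive. There is $\gamma>0$ such that, along bounded weakly convergent nets,
$$\|x'\|^\alpha\ge\|x\|^\alpha+\gamma\|x'-x\|^\alpha+o(1),\qquad\|\eta'\|^{\beta'}\ge\|\eta\|^{\beta'}+\gamma\|\eta'-\eta\|^{\beta'}+o(1).$$
In the sequence spaces this follows by truncating the limit. In $L^p$, with $r=\max\{p,2\}$, it follows from weak lower semicontinuity of the norm and the uniform convexity inequality [2]
$$\Big\|\frac{x+x'}2\Big\|^r+\gamma_p\|x'-x\|^r\le\frac{\|x\|^r+\|x'\|^r}2\qquad(\gamma_p>0).$$
Since $\alpha\le\beta$, Young's inequality gives $st\le c(s^\alpha+t^{\beta'})$ for $0\le s,t\le2$. Thus $-(c/\gamma)(\|x\|^\alpha+\|\eta\|^{\beta'})$ is a potential, and the pair is regular.

Now let $\alpha>\beta$, so that $\alpha>1$ and $\beta'>1$. Fix $N$, and take as nodes the lists $s=(n_1<\dots<n_k)$ with $k\le N$.

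Unless $X=L^1$, the space $X$ contains a sequence $(e_n)$ equivalent to the unit vector basis of $\ell_\alpha$, or of $c_0$ if $\alpha=\infty$. In $L^p$ one uses disjointly supported functions or the Rademacher functions $r_n$. For a small $\gamma>0$ independent of $N$, put
$$x_s=\gamma N^{-1/\alpha}\sum_{i\le k}e_{n_i}\in B_X.$$
If $X=L^1$, put instead $x_s=\prod_{i\le k}(1+r_{n_i})$. These functions have norm $1$, and the increments $x_sr_n$ are weakly null and have norm $1$.

The same constructions apply in $Y^*$ with the exponent $\beta'$. Indeed, $Y^*$ contains $L^1$ if $Y=C[0,1]$, contains $c_0$ if $Y$ is $\ell_1$ or $L^1$, and contains a copy of $\ell_{\beta'}$ otherwise. We obtain a convergent tree whose value is at least a fixed positive multiple of
$$N\cdot N^{-1/\alpha}\cdot N^{-1/\beta'}=N^{1/\beta-1/\alpha}.$$
Hence $\sigma(X,Y)=+\infty$, and Theorem 3.4 applies. □

The following example shows what the dichotomy means for optimality conditions.

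**Example 5.3.** Let $X=L^2$, and let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Fix a unit vector $u\in X$. The mappings $f\in\mathcal H$ with
$$f(u)\in-\operatorname{int}C,\qquad f(-u)\in\operatorname{int}C$$
form a nonempty open set $\mathcal U$. For none of them is $0$ a local weak efficient solution of the problem of minimizing $f$.

Let $Y=L^2$. By Theorem 5.2 and Proposition 2.3, every $f\in\mathcal U$ has a p-compact approximation $A$ with $(\text{p-cl}A)u\subseteq-\operatorname{int}C$. The necessary condition of [10, Proposition 3.3(i)] then rejects the origin.

Let $Y=C[0,1]$, ordered by the nonnegative functions. By Theorem 5.2, for all $f$ in a residual subset of $\mathcal U$, every approximation satisfying (CA) is void. For these mappings no choice of approximation allows that condition to reject the origin.

**Remark 5.4.** Theorems 3.4 and 4.3 do not require reflexivity. For general nonreflexive $X$, however, we have not shown that their hypotheses are complementary. Whether every pair of separable Banach spaces is regular or singular is left open.
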